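# The Tail of the Borkar–Meyn Bound in Reinforcement Learning with Off-Policy Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Borkar–Meyn theorem for Markovian noise shows that stochastic approximation iterates are almost surely bounded, even when the noise contains an unbounded off-policy eligibility trace. We ask how large the bound is. For a class of nonlinear algorithms driven by such a trace, with harmonic learning rates, we prove that the iterates ever exceed $u$ with probability at most $\exp(-(2+o(1))\sqrt{J\log u})$, where $J$ is an explicit spectral integral. GTD($\lambda$) and ETD($\lambda$) attain this bound for almost every feature matrix and initial weight. Their probability of a fixed error at time $n$ is $\exp(-\Theta(\sqrt{\log n}))$, and we find its exact constant when all transition probabilities are positive. Thus, although both algorithms converge almost surely, reaching a fixed accuracy with confidence $1-\delta$ takes $\exp(\Theta(\log^2(1/\delta)))$ samples. This holds however many finite moments the trace has.

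## 1. Introduction

A stochastic approximation algorithm updates a vector in $\mathbb R^d$ by
$$x_{t+1}=x_t+\alpha_tH(x_t,Y_{t+1}),\tag{1}$$
where $\{Y_t\}$ is noise. The ODE method relates (1) to its mean dynamics once one knows that $\sup_t\|x_t\|<\infty$ almost surely. Borkar and Meyn (2000) derived this from the stability of a rescaled ODE. Liu, Chen and Zhang (2025) extended their theorem to Markovian noise that obeys a law of large numbers. They deduced the almost sure convergence of two off-policy algorithms, GTD($\lambda$) and ETD($\lambda$), with learning rates $\alpha_t=B_1/(t+B_2)$ and no projection.

Their proof is by contradiction and gives no information about the finite random variable $\sup_t\|x_t\|$. *We determine its tail, and the delay that this tail causes in convergence.* For both algorithms, when the trace is unbounded and the features and initial weight are generic,
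$$\log\mathbb P\Big(\sup_t\|x_t\|>u\Big)\sim-2\sqrt{J\log u}.$$
The constant $J$ depends on the transitions, the two policies and the decay factor of the trace. It does not depend on the features, the rewards, $B_1$ or $B_2$. If all transition probabilities are positive, then also
$$\log\mathbb P(\|x_n-x_*\|>\varepsilon)\sim-2\sqrt{JB_1\omega_-\log n},$$
where $x_*$ is the limit and $\omega_-$ is the slowest decay rate of the mean ODE. Liu et al. (2025, Section 6) name concentration bounds and $L^p$ rates as possible extensions of their work. In this regime, our results give the form of the former and rule out the latter.

The mechanism is as follows. An early run of $T$ atypical actions has probability $e^{-\Theta(T)}$ and makes the trace grow geometrically. Each update multiplies the iterate by roughly the size of the trace, so the run multiplies it by $e^{\Theta(T^2)}$. Harmonic learning rates then forget this error only at a polynomial rate.

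Exact constants require three further arguments. We show that all excursions of the trace together are no worse than the largest one. We exclude cancellation in the matrix products by a polynomial inequality in the features. Finally, we show that the error can be turned toward the slowest mode at negligible cost in probability.

## 2. Main Results

Consider a Markov decision process with states $\mathcal S$, actions $\mathcal A$ and transition kernel $p$. The trajectory $(S_t,A_t)$ follows a behavior policy $\mu$ from any initial distribution. The target policy is $\pi$. Fix $\eta\in(0,1)$ and write
$$\rho(s,a)=\frac{\pi(a|s)}{\mu(a|s)},\qquad \rho_t=\rho(S_t,A_t),\qquad c_t=\eta\rho_t .$$
Let $\mathcal F_t=\sigma(S_0,A_0,\dots,S_t)$, so that $\mathbb E[c_t\mid\mathcal F_t]=\eta$. The initial iterate $x_0$ is deterministic and norms are Euclidean unless stated otherwise. The letter $C$ denotes a finite positive constant that may change from line to line.

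**Assumption 1.** The sets $\mathcal S$ and $\mathcal A$ are finite, $\mu(a|s)>0$ for all $s,a$, and the state chain under $\mu$ is irreducible. All cycles of the state chain under $\pi$ lie in one communicating class $\mathcal C$.

The last condition holds, in particular, if the chain under $\pi$ is irreducible.

**Assumption 2.** Some closed path $s_0,a_0,\dots,s_l=s_0$ with positive transition probabilities satisfies $\prod_{j<l}\eta\rho(s_j,a_j)>1$.

Cycles of this kind are what make off-policy traces unbounded (Yu, 2012, Proposition 3.1).

**Assumption 3.** The learning rates are $\alpha_t=B_1/(t+B_2)$ with $B_1,B_2>0$.

**Assumption 4.** The noise is $Y_{t+1}=(S_t,A_t,S_{t+1},\tau_t)$, where the trace $\tau_t$ obeys
$$\tau_0=\tau^\circ(S_0),\qquad \tau_{t+1}=c_tN(S_{t+1})\tau_t+\tau^\circ(S_{t+1}).$$
The matrices $N(s)$ are nonexpansive in a common norm. The update is a finite sum $H(x,y)=\sum_jf_j(y)v_j(x)$, in which each $v_j:\mathbb R^d\to\mathbb R^d$ is Lipschitz and each scalar $f_j(s,a,s',\tau)$ is affine in $\tau$.

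The proof of Lemma 2 shows that the time average of $f_j(Y_t)$ converges to a constant $\bar f_j$. Put $h=\sum_j\bar f_jv_j$ and $h_r(x)=h(rx)/r$. The next assumption is the usual Borkar–Meyn condition.

**Assumption 5.** As $r\to\infty$, $h_r$ converges uniformly on compact sets to a function $h_\infty$, and the origin is globally asymptotically stable for $\dot x=h_\infty(x)$.

For real $q$, define a matrix and its logarithmic spectral radius by
$$P_q(s,s')=\sum_{a:\,\pi(a|s)>0}\mu(a|s)\,(\eta\rho(s,a))^q\,p(s'|s,a),\qquad \Lambda(q)=\log\operatorname{spr}(P_q).$$
The spectral radius is that of the irreducible block on $\mathcal C$, so $\Lambda$ is analytic. It is convex by Hölder's inequality. We have $\Lambda(0)\le0$ and $\Lambda(1)=\log\eta<0$, while Assumption 2 gives $\Lambda(q)\to\infty$ as $q\to\infty$. Hence $\Lambda$ has a unique positive zero $\kappa$, and $\kappa>1$. Set
$$J=-\int_0^\kappa\Lambda(q)\,dq>0.$$

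**Theorem 1.** Under Assumptions 1–5, the iterates (1) satisfy
$$\limsup_{u\to\infty}\frac{\log\mathbb P(\sup_t\|x_t\|>u)}{\sqrt{\log u}}\le-2\sqrt J .$$

Section 4 proves this theorem. Section 5 shows that GTD($\lambda$) and ETD($\lambda$) attain the bound (Theorem 2) and derives their failure probabilities (Theorem 3).

**Remark.** Suppose $\pi$ is deterministic and $\mu$ is uniform, with $\eta|\mathcal A|>1$. Then $\Lambda(q)=q\log(\eta|\mathcal A|)-\log|\mathcal A|$, so
$$J=\frac{\log^2|\mathcal A|}{2\log(\eta|\mathcal A|)}.$$

## 3. Related Work

**Stability and moments.** The closest precedent is Borkar et al. (2021). They bound fourth moments under the drift condition (DV3). They also construct a scalar recursion, driven by an M/M/1 queue, that converges almost surely while its second moment diverges. The idea that rare long excursions of the noise can destroy moments is theirs. We obtain matching tail bounds, for standard algorithms in any dimension.

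**Concentration.** Chen, Maguluri and Zubeldia (2025) prove Weibull-type tails under bounded multiplicative noise. Chen and Maguluri (2026) illustrate how unbounded multiplicative noise makes the tail heavier at each step. Agrawal, Maguluri and Zubeldia (2026) treat a finite-state Markov component together with possibly unbounded martingale noise. These results do not cover an unbounded Markovian trace.

**Off-policy traces.** Yu (2012, 2015) established the ergodic properties of the traces and the almost sure convergence of ETD($\lambda$). Yu (2016, 2017) studied constrained algorithms, and Zhang and Whiteson (2022) obtained finite-sample guarantees after truncating the trace. Mahadevan et al. (2026) extended almost sure convergence to two timescales. We are not aware of earlier tail asymptotics for the unmodified iterates.

**Tools.** The exponent $\kappa$ is the classical tail index of random affine recursions (Kesten, 1973; Goldie, 1991). The constant $2\sqrt J$ for the area under *one* random walk excursion is due to Duffy and Meyn (2014); see also Perfilev and Wachtel (2017). We rederive the form we need, which allows zero multipliers. Bounding a matrix product from below through one special parameter value is in the spirit of Herman (1983).

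## 4. Proof of Theorem 1

We split time at a point $m$ of order $e^{L\sqrt{\log u}}$. Section 4.1 gives moment estimates. Section 4.2 shows that the iterates follow the ODE after time $m$, and Section 4.3 bounds their growth before it. Section 4.4 combines the two. Assumptions 1–4 are in force throughout.

### 4.1 Tilted Moments of the Trace

Define a scalar trace by $G_0=1$ and $G_{t+1}=c_tG_t+1$. Assumption 4 gives
$$\|\tau_t\|\le CG_t,\qquad \|H(x,Y_{t+1})\|\le CG_t(1+\|x\|).\tag{2}$$

**Lemma 1.** Let $q_0,\dots,q_{n-1}$ be a monotone sequence in a fixed compact interval. Then
$$C^{-1}e^{\sum_j\Lambda(q_j)}\le\mathbb E\Big[\prod_{j<n}c_{t+j}^{q_j}\,\mathbf 1\{c_{t+j}>0\}\,\Big|\,\mathcal F_t\Big]\le Ce^{\sum_j\Lambda(q_j)},$$
where $C$ depends on the sequence only through that interval. Moreover, for $1\le\beta<\kappa$ and $t\ge m$, we have $\mathbb E[G_t^\beta\mid\mathcal F_m]\le CG_m^\beta$.

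See Appendix B.1 for the proof.

### 4.2 A Polynomial Rate of Change

The next lemma makes quantitative the diminishing rate of change used by Liu et al. (2025). Fix $\beta\in(1,\min\{2,\kappa\})$ and put $\zeta=(\beta-1)/(\beta+1)$.

**Lemma 2.** There are events $\mathcal R_m$, $m\ge1$, such that
$$\mathbb P(\mathcal R_m^c\mid\mathcal F_m)\le CG_m^\beta m^{-\zeta},\qquad \mathbb P(\mathcal R_m^c)\le Cm^{-\zeta},$$
and the following holds on $\mathcal R_m$. Fix $Q>1$ and $L>0$. Let $\tilde v_j$ be any $L$-Lipschitz maps with $\|\tilde v_j(0)\|\le L$. Suppose $m\le k\le n\le Qk$, $\|y_k\|\le1$, and
$$y_{t+1}=y_t+\alpha_t\sum_jf_j(Y_{t+1})\tilde v_j(y_t).$$
Then
$$\|y_n-\bar y(B_1\log(n/k))\|\le C_{Q,L}\,k^{-\zeta},$$
where $\bar y$ solves $\dot{\bar y}=\sum_j\bar f_j\tilde v_j(\bar y)$ with $\bar y(0)=y_k$.

See Appendix B.2 for the proof.

### 4.3 Growth in the Early Phase

**Lemma 3.** For every fixed $L>0$,
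$$\limsup_{w\to\infty}\frac1{\sqrt w}\log\mathbb P\Big(\max_{t\le e^{L\sqrt w}}\|x_t\|\ge e^w\Big)\le-2\sqrt J .$$

*Proof.* Put $g_t=G_t/(t+1)$ and $m=\lfloor e^{L\sqrt w}\rfloor$. By (2), $1+\|x_{t+1}\|\le(1+Cg_t)(1+\|x_t\|)$. Therefore
$$\max_{t\le m}\log(1+\|x_t\|)\le C+W_m+CW_m',\tag{3}$$
where
$$W_m=\sum_{t<m}\log_+g_t,\qquad W_m'=\sum_{t<m}\min\{g_t,1\}.$$

*The sum $W'_m$ is negligible.* Let $\vartheta_0=(1-\eta)/2$. Since $\mathbb E[G_{t+1}\mid\mathcal F_t]=\eta G_t+1$,
$$\mathbb E[1+g_{t+1}\mid\mathcal F_t]\le\frac{t+3}{t+2}(1+\eta g_t)\le\frac{t+3}{t+2}(1+g_t)e^{-\vartheta_0\min\{g_t,1\}}.$$
Thus $(1+g_t)e^{\vartheta_0W_t'}/(t+2)$ is a supermartingale that starts at 1. It follows that
$$\mathbb P(W_m'>w^{3/4})\le(m+2)e^{-\vartheta_0w^{3/4}}.\tag{4}$$

*One excursion.* Call a maximal time interval on which $g_t>1$ an excursion. Every excursion is almost surely finite, because $\mathbb Eg_t\to0$. Let $\sigma_j$ be the first time in the $j$th excursion, and let $Z_j$ be the sum of $\log g_t$ over it. Set $Z_j=0$ if there is no such excursion.

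The identity $(t+2)g_{t+1}=(t+1)c_tg_t+1$ shows that $g_{t+1}>1$ implies $g_{t+1}<c_tg_t$. Let $c_{\max}$ be the largest value of $\eta\rho$. If an excursion starts at $\sigma$ and has length $T$, then $c_\sigma,\dots,c_{\sigma+T-2}$ are positive and
$$Z_j\le T\log c_{\max}+\sum_{i=0}^{T-2}(T-1-i)\log c_{\sigma+i}.$$
Multiply by $\kappa/T$, exponentiate, and apply Lemma 1 at the stopping time $\sigma$. Since $\sum_{i=1}^{T-1}\Lambda(\kappa i/T)=-JT/\kappa+O(1)$, we obtain
$$\mathbb P(Z_j>z,\ \text{length}=T\mid\mathcal F_{\sigma_j})\le C\exp(-\kappa z/T-JT/\kappa).$$
For $\xi\in(0,1)$, we have $\kappa z/T+(1-\xi)JT/\kappa\ge2\sqrt{(1-\xi)Jz}$. Summing over $T$ gives a conditional tail bound $C_\xi e^{-2\sqrt{(1-\xi)Jz}}$. Hence, for every $\chi\in(0,2\sqrt J)$,
$$\mathbb E[Z_je^{\chi\sqrt{Z_j}}\mid\mathcal F_{\sigma_j}]\le C.\tag{5}$$

*All excursions.* At most $W_m'$ excursions start before time $m$. Suppose $W_m'\le w^{3/4}$ and $\max_{t\le m}\|x_t\|\ge e^w$. Then (3) gives
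$$\sum_{j\le w^{3/4}}\min\{Z_j,w'\}\ge w',\qquad w'=w-Cw^{3/4}.$$
With $\vartheta=\chi/\sqrt{w'}$ we have $e^{\vartheta\min\{Z,w'\}}\le1+\vartheta Ze^{\chi\sqrt Z}$ for all $Z\ge0$. By (5), successive conditioning and Markov's inequality, the displayed event has probability at most
$$e^{-\vartheta w'}(1+C\vartheta)^{w^{3/4}}\le\exp(-\chi\sqrt{w'}+Cw^{1/4}).$$
Add (4) and let $\chi\uparrow2\sqrt J$. ∎

### 4.4 Completing the Proof

Take $r_0$ and $T_0$ from Theorem A.1, and put $Q=e^{(T_0+1/2)/B_1}$. Work on $\mathcal R_m$ with $m$ large.

For $k\ge m$, let $r=\max\{r_0,\|x_k\|\}$ and $k'=\lfloor Qk\rfloor$. Apply Lemma 2 to $y_t=x_t/r$ with $\tilde v_j=v_j(r\,\cdot)/r$. Its constants are uniform in $r\ge1$, and $B_1\log(k'/k)\in[T_0,T_0+1]$. We obtain $\|x_{k'}\|\le r/2$, and $\|x_t\|\le Cr$ for $k\le t\le k'$. Iterating over blocks gives
$$\sup_{t\ge m}\|x_t\|\le C\max\{r_0,\|x_m\|\}.$$

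Now take $w=\log(u/C)$ and $m=\lfloor e^{L\sqrt w}\rfloor$ with $L=3\sqrt J/\zeta$. For large $u$,
$$\mathbb P\Big(\sup_t\|x_t\|>u\Big)\le Cm^{-\zeta}+\mathbb P\Big(\max_{t\le m}\|x_t\|\ge e^w\Big).$$
The first term is $O(e^{-3\sqrt{Jw}})$, and Lemma 3 bounds the second. ∎

## 5. Applications in Reinforcement Learning

### 5.1 Gradient and Emphatic Temporal Difference Learning

Let $\gamma\in(0,1)$ and $\lambda\in[0,1]$. The reward $R_{t+1}$ is a function of $(S_t,A_t)$. The feature matrix $\Phi\in\mathbb R^{|\mathcal S|\times K}$ has rows $\phi(s)^\top$. Write $\phi_t=\phi(S_t)$ and $z_t=\phi_t-\gamma\phi_{t+1}$. Both algorithms start with zero traces at time $-1$ and have the form
$$x_{t+1}=x_t+\alpha_t(M_tx_t+b_t).$$

In **GTD($\lambda$)** (Sutton et al., 2009; Yu, 2017), the iterate is $x=(\nu,\theta)$ and
$$e_t=\gamma\lambda\rho_{t-1}e_{t-1}+\phi_t,\qquad M_t=\begin{pmatrix}-\phi_t\phi_t^\top&-\rho_te_tz_t^\top\\ \rho_tz_te_t^\top&0\end{pmatrix},\qquad b_t=\begin{pmatrix}\rho_tR_{t+1}e_t\\0\end{pmatrix}.$$
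For $\lambda>0$, Assumption 4 holds with $\eta=\gamma\lambda$, $\tau=e$, $N=I$ and $\tau^\circ=\phi$.

In **ETD($\lambda$)** (Sutton, Mahmood and White, 2016), the iterate is $x=\theta$. Given an interest function $i>0$,
$$F_t=\gamma\rho_{t-1}F_{t-1}+i(S_t),\qquad e_t=\gamma\lambda\rho_{t-1}e_{t-1}+\big(\lambda i(S_t)+(1-\lambda)F_t\big)\phi_t,$$
and $M_t=-\rho_te_tz_t^\top$, $b_t=\rho_tR_{t+1}e_t$. Assumption 4 holds with $\eta=\gamma$, $\tau=(e,F)$ and
$$N(s)(e,F)=(\lambda e+(1-\lambda)F\phi(s),\,F),\qquad \tau^\circ(s)=i(s)(\phi(s),1).$$
The common norm is $\max\{\|e\|/\max_s\|\phi(s)\|,|F|\}$.

Let $M$ and $b$ be the long-run means of $M_t$ and $b_t$. Call $\Phi$ *admissible* if it has full column rank and $M$ is nonsingular. Then $M$ is Hurwitz and $x_t\to x_*=-M^{-1}b$ almost surely (Liu et al., 2025, Sections 5.3 and 5.4). In particular, Assumption 5 holds. Let $\omega_-$ and $\omega_+$ be the smallest and largest real parts of the eigenvalues of $-M$.

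Lower bounds must exclude some parameters. For example, zero rewards and $x_0=0$ give $x_t\equiv0$. Let $\Phi^\circ$ be the matrix whose first column consists of ones and whose other columns vanish. Fix any linear space $\mathcal V$ of feature matrices that contains $\Phi^\circ$ and an admissible matrix. Two examples are the space of all matrices, and the space of matrices whose columns lie in a given $K$-dimensional function class containing the constants.

"Almost every" refers to Lebesgue measure on the pairs $(\Phi,x_0)\in\mathcal V\times\mathbb R^d$, with all other data fixed. Admissibility is the nonvanishing of a polynomial, so it holds almost everywhere.

### 5.2 The Size of the Bound

**Theorem 2.** Let Assumptions 1–3 hold for GTD($\lambda$) or ETD($\lambda$). For almost every $(\Phi,x_0)$,
$$\lim_{u\to\infty}\frac{\log\mathbb P(\sup_t\|x_t\|>u)}{\sqrt{\log u}}=\lim_{u\to\infty}\frac{\log\mathbb P(\sup_t\|\theta_t\|>u)}{\sqrt{\log u}}=-2\sqrt J .$$
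Moreover, $\log\mathbb E\|\theta_n\|^q=\Theta(n^2)$ for every $q>0$.

We first construct a large excursion of the trace. We then show that the iterates inherit its size.

**Lemma 4.** There are events $\mathcal E_T\in\mathcal F_T$, not depending on $(\Phi,x_0)$, such that $\mathbb P(\mathcal E_T)\ge e^{-(2J/\kappa+o(1))T}$ and
$$\prod_{t<T}(1+\rho_tG_t)\ge e^{(J/\kappa^2-o(1))T^2}\quad\text{on }\mathcal E_T .$$

**Lemma 5.** Let $n_T\ge T$ be integers, and let $\mathcal E'_T\in\mathcal F_{n_T}$ be events of positive probability that do not depend on $(\Phi,x_0)$. For almost every $(\Phi,x_0)$ and all large $T$,
$$\mathbb P\Big(\|\theta_{n_T}\|\ge n_T^{-Cn_T}\prod_{t<n_T}(1+\rho_tG_t)\,\Big|\,\mathcal E'_T\Big)\ge\frac12 .$$

These lemmas are proved in Appendices B.3 and B.4.

*Proof of Theorem 2.* Theorem 1 gives the upper bound on both tails. Apply Lemma 5 with $n_T=T$ and $\mathcal E'_T=\mathcal E_T$. Since $T\log T=o(T^2)$,
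$$\mathbb P\big(\|\theta_T\|\ge e^{(J/\kappa^2-o(1))T^2}\big)\ge e^{-(2J/\kappa+o(1))T}.\tag{6}$$
Take $T=\lceil(1+\xi)\kappa\sqrt{(\log u)/J}\rceil$ and let $\xi\downarrow0$. This gives the matching lower bound.

Inequality (6) also gives the lower bound on the moments. For the upper bound, $G_t\le(1+c_{\max})^t$ and (2) imply $\|x_n\|\le e^{Cn^2}$ for $n\ge1$ on every path. ∎

### 5.3 The Time to Converge

**Theorem 3.** Let Assumptions 1–3 hold for GTD($\lambda$) or ETD($\lambda$). For almost every $(\Phi,x_0)$ and every $\varepsilon>0$,
$$\limsup_{n\to\infty}\frac{\log\mathbb P(\sup_{t\ge n}\|x_t-x_*\|>\varepsilon)}{\sqrt{\log n}}\le-2\sqrt{JB_1\omega_-},\tag{7}$$
$$\liminf_{n\to\infty}\frac{\log\mathbb P(\|x_n-x_*\|>\varepsilon)}{\sqrt{\log n}}\ge-2\sqrt{JB_1\omega_+}.\tag{8}$$
If $p(s'|s,a)>0$ for all $s,a,s'$, then (8) holds with $\omega_-$ in place of $\omega_+$, so both ratios converge to $-2\sqrt{JB_1\omega_-}$. Inequality (7) holds for every admissible $\Phi$ and every $x_0$.

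Inverting these estimates gives the sample complexity.

**Corollary 1.** In the setting of Theorem 3, let $n(\varepsilon,\delta)$ be the least $n$ with $\mathbb P(\sup_{t\ge n}\|x_t-x_*\|>\varepsilon)\le\delta$. For fixed $\varepsilon$ and $\delta\downarrow0$, we have $\log n(\varepsilon,\delta)=\Theta(\log^2(1/\delta))$. If $p>0$, then
$$\log n(\varepsilon,\delta)\sim\frac{\log^2(1/\delta)}{4JB_1\omega_-}.$$

The proof of Theorem 3 uses two more lemmas. Write
$$U_{n,m}=(I+\alpha_{n-1}M_{n-1})\cdots(I+\alpha_mM_m).$$

**Lemma 6.** Let $\Phi$ be admissible and $\xi\in(0,B_1\omega_-)$. For all large $m$, the following hold on $\mathcal R_m$ for every $n\ge m$:
$$\|x_n-x_*-U_{n,m}(x_m-x_*)\|\le Cm^{-\zeta},\qquad \|U_{n,m}^{-1}\|\le C(n/m)^{B_1\omega_++\xi},$$
$$C^{-1}(n/m)^{-B_1\omega_--\xi}\le\|U_{n,m}\|\le C(n/m)^{-B_1\omega_-+\xi}.$$

A large error might lie in a direction that decays quickly. The next lemma shows that a short stretch of the trajectory can turn it.

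**Lemma 7.** Suppose $p>0$. For almost every $\Phi\in\mathcal V$ and all $D,\xi>0$, the following holds for large $m$ and all $n\ge2m$. On the event $\{G_m\le D,\ \|x_m-x_*\|\ge m^{d+2}\}$,
$$\mathbb P\Big(\|x_n-x_*\|\ge\frac{\|x_m-x_*\|}{Cm^{d+1}n^{B_1\omega_-+\xi}}-1\,\Big|\,\mathcal F_m\Big)\ge e^{-C\log^2m}.$$

These lemmas are proved in Appendices B.5 and B.6.

*Proof of Theorem 3.* For (7), take $m=\lfloor e^{L\sqrt{\log n}}\rfloor$ with $L=3\sqrt{JB_1\omega_-}/\zeta$. The probability of $\mathcal R_m^c$ is then negligible. Let $\xi>0$ be small and $n$ large. On $\mathcal R_m$, Lemma 6 shows that an error above $\varepsilon$ at any time $t\ge n$ forces $\|x_m\|\ge n^{B_1\omega_--2\xi}$. Apply Lemma 3 with $w=(B_1\omega_--2\xi)\log n$, and let $\xi\downarrow0$.

For (8), choose an integer $k$ such that $\eta^{k-1}(1+c_{\max})\le1$, and put $m=kT$. Then
$$\mathbb E[G_m\mid\mathcal F_T]\le\eta^{m-T}G_T+\frac1{1-\eta}\le1+\frac1{1-\eta}=:\frac D2.$$
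So $\mathcal E'_T=\mathcal E_T\cap\{G_m\le D\}$ has probability at least $\mathbb P(\mathcal E_T)/2$. Lemma 5 with $n_T=m$ gives
$$\mathbb P\big(G_m\le D,\ \|x_m-x_*\|\ge e^{(J/\kappa^2-o(1))T^2}\big)\ge e^{-(2J/\kappa+o(1))T}.\tag{9}$$
Given this event, $\mathcal R_m$ has conditional probability tending to one. On $\mathcal R_m$, Lemma 6 yields
$$\|x_n-x_*\|\ge C^{-1}n^{-B_1\omega_+-\xi}\|x_m-x_*\|-1.$$
Take $T=\lceil\kappa\sqrt{(B_1\omega_++2\xi)(\log n)/J}\rceil$. The right side then tends to infinity with $n$. Letting $\xi\downarrow0$ in (9) proves (8).

If $p>0$, use Lemma 7 after (9), and replace $\omega_+$ by $\omega_-$ in the choice of $T$. The additional factor $e^{-C\log^2m}$ is $e^{-o(T)}$ and does not affect the limit. ∎

## 6. Conclusion

For algorithms driven by an off-policy trace, we bounded the tail of the Borkar–Meyn bound by one spectral integral. GTD($\lambda$) and ETD($\lambda$) generically attain that tail, and as a result their sample complexity is quasi-polynomial in $1/\delta$.

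The results have three limits. The lower bounds hold for almost every parameter, so they do not decide a prescribed feature matrix. For kernels with zero entries, Theorem 3 gives the exact order but only brackets the constant. Finally, all asymptotics are on the logarithmic scale and concern harmonic learning rates.

## Appendix A. Mathematical Background

**Theorem A.1** (Borkar, 2009, Chapter 3, Corollary 3). Let $h$ be Lipschitz and satisfy Assumption 5. There are $r_0\ge1$ and $T_0>0$ such that every solution of $\dot y=h_r(y)$ with $r\ge r_0$ and $\|y(0)\|\le1$ satisfies $\|y(t)\|\le1/4$ for $t\in[T_0,T_0+1]$.

**Theorem A.2** (Gärtner–Ellis; Dembo and Zeitouni, 1998, Theorem 2.3.6). Let $X_T$ be real random variables. Suppose $T^{-1}\log\mathbb Ee^{T\vartheta X_T}$ converges for every real $\vartheta$ to a finite differentiable function $\Psi(\vartheta)$. Then, for every $\vartheta$ and every open set $O$ containing $\Psi'(\vartheta)$,
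$$\liminf_{T\to\infty}T^{-1}\log\mathbb P(X_T\in O)\ge\Psi(\vartheta)-\vartheta\Psi'(\vartheta).$$

**Theorem A.3** (Brudnyi and Ganzburg, 1973). Let $V\subset\mathbb R^k$ be a convex body and $E\subset V$ a measurable set of positive measure. Every real polynomial $f$ of degree at most $l$ satisfies
$$\sup_V|f|\le(4k|V|/|E|)^l\sup_E|f|.$$

## Appendix B. Technical Proofs

### B.1 Proof of Lemma 1

The expectation equals $(P_{q_0}\cdots P_{q_{n-1}}\mathbf 1)(S_t)$. The class $\mathcal C$ is closed under $\pi$, and every path with positive ratios enters it within $|\mathcal S|$ steps. Those steps change the product by factors bounded above and below. We may therefore work on $\mathcal C$.

There $P_q$ has a positive Perron vector $u_q$ whose logarithm is Lipschitz in $q$ on compact intervals. Hence $P_{q_j}u_{q_{j+1}}$ lies, entrywise, within a factor $e^{C|q_j-q_{j+1}|}$ of $e^{\Lambda(q_j)}u_{q_j}$. Monotonicity bounds $\sum_j|q_j-q_{j+1}|$, which proves the first claim.

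For the second, write
$$G_t=G_m\prod_{i=m}^{t-1}c_i+\sum_{j=m+1}^t\prod_{i=j}^{t-1}c_i.$$
A product of $l$ consecutive multipliers has conditional $L^\beta$ norm at most $Ce^{l\Lambda(\beta)/\beta}$, and $\Lambda(\beta)<0$. Minkowski's inequality completes the proof. ∎

### B.2 Proof of Lemma 2

Let $\mathcal L$ be the finite-dimensional space of functions of $(s,\tau,G)$ that are affine in $(\tau,G)$. The transition operator $\mathcal P$ of the chain $X_t=(S_t,\tau_t,G_t)$ preserves $\mathcal L$. On functions of $s$ alone, it acts as the irreducible behavior transition matrix. On the quotient by those functions, its $n$th power has norm at most $C\eta^n$. Thus 1 is an algebraically simple eigenvalue of $\mathcal P$ on $\mathcal L$, and every element of $\mathcal L$ is a constant plus an element of $(I-\mathcal P)\mathcal L$.

Let $\varphi_t$ be one of the $f_j(Y_{t+1})$, or $G_t$. We obtain a constant $\bar\varphi$ and a function $\hat\varphi\in\mathcal L$ with
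$$\mathbb E[\varphi_t\mid\mathcal F_t]=\bar\varphi+\hat\varphi(X_t)-\mathcal P\hat\varphi(X_t).$$
Consequently $\sum_{t=k}^{n-1}(\varphi_t-\bar\varphi)$ equals $\hat\varphi(X_k)-\hat\varphi(X_n)$ plus a martingale whose increments are bounded by $CG_t$. Burkholder's inequality with $\beta<2$, together with Lemma 1, gives for $k\ge m$
$$\mathbb E\Big[\max_{k\le n\le2k}\Big|\sum_{t=k}^{n-1}(\varphi_t-\bar\varphi)\Big|^\beta\,\Big|\,\mathcal F_m\Big]\le CkG_m^\beta.$$

Let $\mathcal R_m$ be the event that these maxima are at most $k^{1-\zeta}$ for every choice of $\varphi$ and every $k=2^im$, $i\ge0$. Since $\beta(1-\zeta)=1+\zeta$, Markov's inequality and a union bound give the conditional probability estimate. Lemma 1 gives the unconditional one. Borel–Cantelli also shows that the time averages of $\varphi_t$ converge to $\bar\varphi$.

Work on $\mathcal R_m$. Any interval $[k,Qk]$ with $k\ge m$ meets boundedly many dyadic blocks. On it, the partial sums of $\varphi_t-\bar\varphi$ are therefore $O(k^{1-\zeta})$, and $\sum_t\alpha_tG_t=O(1)$. Gronwall's inequality bounds $y_t$, and hence its total variation, by a constant. So $\alpha_t\tilde v_j(y_t)$ has size and total variation $O(1/k)$. Summation by parts now yields
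$$y_n=y_k+\sum_{t=k}^{n-1}\alpha_t\sum_j\bar f_j\tilde v_j(y_t)+O(k^{-\zeta}).$$
The ODE solution, sampled at the times $B_1\log(t/k)$, satisfies the same equation with error $O(1/k)$. Another application of Gronwall's inequality proves the lemma. ∎

### B.3 Proof of Lemma 4

Let $\mathcal D_T$ be the event that $c_0,\dots,c_{T-1}$ are all positive. On it, define
$$X_T=T^{-2}\sum_{i<T}(T-i)\log c_i.$$
Because $\rho_tG_t\ge c_0\cdots c_t$, the product in the lemma is at least $e^{T^2X_T}$.

Lemma 1 with $q_i=\vartheta(T-i)/T$ gives, for every real $\vartheta$,
$$T^{-1}\log\mathbb E[e^{T\vartheta X_T};\mathcal D_T]\longrightarrow\Psi(\vartheta):=\int_0^1\Lambda(\vartheta s)\,ds.$$
Here $\Psi(\kappa)=-J/\kappa$. Integration by parts and $\Lambda(\kappa)=0$ give
$$\Psi'(\kappa)=\kappa^{-2}\int_0^\kappa q\Lambda'(q)\,dq=J/\kappa^2.$$

Apply Theorem A.2 under $\mathbb P(\cdot\mid\mathcal D_T)$, where the limiting function is $\Psi-\Psi(0)$. Multiplying by $\mathbb P(\mathcal D_T)=e^{T\Psi(0)+o(T)}$, we obtain for every $\xi>0$
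$$\liminf_{T\to\infty}T^{-1}\log\mathbb P(\mathcal D_T,\ X_T>J/\kappa^2-\xi)\ge\Psi(\kappa)-\kappa\Psi'(\kappa)=-2J/\kappa.$$
Let $\xi=\xi_T$ tend to zero sufficiently slowly, and take $\mathcal E_T$ to be this event. ∎

### B.4 Proof of Lemma 5

Identify $\mathcal V\times\mathbb R^d$ with $\mathbb R^k$, using $\Phi^\circ$ as a basis vector of $\mathcal V$ and the standard basis of $\mathbb R^d$. Fix a large $n$ and a state-action path of length $n$. The first coordinate of $\theta_n$ is a polynomial $f(\Phi,x_0)$ of degree at most $2n+1$, and it is affine in $x_0$.

Write $\Pi=\prod_{t<n}(1+\rho_tG_t)$, which depends only on the path. We claim that
$$\sup_{[-n,n]^k}|f|\ge n^{-4n}\,\Pi.\tag{10}$$
To prove it, we evaluate $f$ at $\Phi=\sigma\Phi^\circ$ for a suitable scalar $\sigma$.

*ETD($\lambda$).* Take $\sigma=n$. Only the first coordinate of $e_t$ is nonzero. By induction it equals $\sigma\tilde e_t$ with $\tilde e_t\ge G_t\min_si(s)$. The coefficient in $f$ of the first coordinate of $x_0$ is
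$$\prod_{t<n}\big(1-\alpha_t\sigma^2(1-\gamma)\rho_t\tilde e_t\big).$$
If $\rho_t=0$, the factor is 1. Otherwise $\rho_tG_t$ is bounded below by a positive constant, while $\alpha_t\sigma^2\ge n/C$. For large $n$, every factor therefore has modulus at least $1+\rho_tG_t$.

*GTD($\lambda$).* Take $\sigma=1/n$. The first coordinates of $\nu$ and $\theta$ form a closed system with matrices
$$I+\alpha_t\sigma^2\begin{pmatrix}-1&-y_t\\y_t&0\end{pmatrix},\qquad y_t=(1-\gamma)\rho_tG_t.$$
For large $n$, the smallest singular value of this matrix is at least
$$\sqrt{1+\alpha_t^2\sigma^4y_t^2}-\alpha_t\sigma^2\ge n^{-4}(1+\rho_tG_t).$$
Each row of the product therefore has norm at least $n^{-4n}\Pi$.

In both cases $\|\nabla_{x_0}f\|\ge n^{-4n}\Pi$ at the chosen features. This proves (10).

By Theorem A.3, any subset of $[-n,n]^k$ of measure at least $n^{-2}$ has
$$\sup|f|\ge\big(4k(2n)^kn^2\big)^{-(2n+1)}n^{-4n}\,\Pi.$$
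So for a constant $C$ independent of the path, the set of parameters in the cube with $|f|<n^{-Cn}\Pi$ has measure at most $n^{-2}$.

Put $n=n_T$ and average over paths under $\mathbb P(\cdot\mid\mathcal E_T')$. By Fubini's theorem and Markov's inequality, the parameters in the cube at which the asserted probability bound fails have measure at most $2n_T^{-2}$. These measures are summable and the cubes exhaust $\mathbb R^k$. Borel–Cantelli finishes the proof. ∎

### B.5 Proof of Lemma 6

Apply Lemma 2 to the homogeneous recursion, and to the error recursion started from zero. For $m\le k\le n\le2k$, it gives
$$U_{n,k}=(n/k)^{B_1M}+O(k^{-\zeta}),\qquad x_n-x_*=U_{n,k}(x_k-x_*)+O(k^{-\zeta}).$$
Thus every full dyadic block is a small perturbation of $\Gamma=2^{B_1M}$. A final partial block has bounded norm and bounded inverse.

The spectral radii of $\Gamma$ and $\Gamma^{-1}$ are $r=2^{-B_1\omega_-}$ and $2^{B_1\omega_+}$. For each of these two matrices, choose a norm in which its operator norm is arbitrarily close to its spectral radius. This proves the upper bounds on $\|U_{n,m}\|$ and $\|U_{n,m}^{-1}\|$, and the same bounds from each later dyadic starting point. Summing the additive errors over the blocks gives $O(m^{-\zeta})$.

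For the lower bound, split $\mathbb R^d=E\oplus E'$ into $\Gamma$-invariant subspaces, where $E$ corresponds to the eigenvalues of modulus $r$. For small $\xi'>0$, choose norms with
$$\|\Gamma y\|\ge(r-\xi')\|y\|\ \text{ on }E,\qquad \|\Gamma y'\|\le(r-3\xi')\|y'\|\ \text{ on }E'.$$
Give $\mathbb R^d$ the maximum of these two norms. Any matrix within $\xi'$ of $\Gamma$ preserves the cone $\{y+y':\|y'\|\le\|y\|\}$ and multiplies norms in this cone by at least $r-2\xi'$. Iterate over the blocks, taking $\xi'$ small in terms of $\xi$. ∎

### B.6 Proof of Lemma 7

Assumption 2 implies $\pi\ne\mu$. Hence there are a state $o$ and actions $a_\pm$ with $\rho(o,a_-)<1<\rho(o,a_+)$. Put $\psi(s)=\phi(s)-\gamma\phi(o)$.

We assume that $\Phi$ is admissible and that
$$\psi(s)^\top\phi(s')\ne0\quad\text{for all }s,s'.\tag{11}$$
Each of these polynomials is nonzero at $\Phi^\circ$, so (11) holds almost everywhere in $\mathcal V$. Both $\{\phi(s)\}$ and $\{\psi(s)\}$ span $\mathbb R^K$.

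**Step 1: a finite family of continuations.** Let $l=\lceil\log^2m\rceil$. A *pause* consists of $l$ steps that take action $a_-$ at $o$ and return to $o$. Each such step applies the same contraction to the trace. A pause therefore brings any bounded trace within $O(\varrho)$ of a fixed point $\tau^*$, where $\varrho=\max\{\eta\rho(o,a_-),1/2\}^l$. Note that $\varrho$ decays faster than every power of $m$.

A *round* with label $w=(a,s,a',a'')$ consists of the three transitions
$$o\xrightarrow{\,a\,}s\xrightarrow{\,a'\,}o\xrightarrow{\,a''\,}o,\qquad a,a''\in\{a_-,a_+\},$$
followed by a pause.

From time $m$, move to $o$ using a fixed action, pause, and then perform $d$ rounds with labels $\mathbf w=(w_1,\dots,w_d)$. The number of such continuations does not depend on $m$. They all end in state $o$ at the same time $m'=m+O(l)$. Along each of them $G_t$ stays bounded. Since $p>0$, each has conditional probability at least $e^{-C\log^2m}$.

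Up to an error $O(\varrho)$, the product of the update matrices in round $j$ equals the matrix $Q_j(w_j)$ computed from the initial trace $\tau^*$. Expanding this product gives
$$Q_j(w)=I+\alpha_m\Sigma(w)+O(l^2/m^2),$$
where $\Sigma(w)=O(l)$ is the sum of the $M_t$ over the round.

**Step 2: linear combinations of rounds.** For fixed $s$, the sum $\Sigma(w)$ is affine in each of the three importance ratios separately. Two distinct ratios are available at $o$. A linear combination with fixed coefficients summing to one can therefore set the first and third ratios to zero. If $s=o$, it can also set the second ratio to zero.

A zero ratio resets the trace. So once the first and third ratios vanish, only the middle transition depends on $(s,a')$. For each $s$, choose $a'$ with $\rho_s:=\rho(s,a')>0$. Subtract from the resulting sum the sum for $s=o$ with all three ratios zero. The difference is
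$$\Delta_s=-\rho_s\,i(s)\,\phi(s)\psi(s)^\top$$
for ETD($\lambda$), and
$$\Delta_s=\begin{pmatrix}\phi(o)\phi(o)^\top-\phi(s)\phi(s)^\top&-\rho_s\phi(s)\psi(s)^\top\\ \rho_s\psi(s)\phi(s)^\top&0\end{pmatrix}$$
for GTD($\lambda$). The coefficients of this combination sum to zero. The same combination of the matrices $Q_j(w)$ is therefore $\alpha_m(\Delta_s+o(1))$.

**Step 3: irreducibility.** We show that a subspace $V$ invariant under all $\Delta_s$ is $\{0\}$ or $\mathbb R^d$.

For ETD($\lambda$), a nonzero $V$ contains some $\phi(s)$, because the $\psi(s)$ span. By (11), it then contains every $\phi(s')$.

For GTD($\lambda$), let $E$ be the plane spanned by $(\phi(o),0)$ and $(0,\phi(o))$. The matrix $\Delta_o$ vanishes on $E^\perp$ and acts on $E$ as a nonzero multiple of a quarter turn. Hence either $E\subset V$ or $E\subset V^\perp$.

Suppose $E\subset V$. Applying $\Delta_s$ to $(0,\phi(o))$ and using (11) shows that $\mathbb R^K\times\{0\}\subset V$. Applying $\Delta_s$ to $(\phi(s),0)$ then shows that $(0,\psi(s))\in V$ for all $s$. So $V=\mathbb R^d$. If instead $E\subset V^\perp$, the same argument applies to $V^\perp$ and the transposes $\Delta_s^\top$, which differ only in the signs of the $\rho_s$. Then $V=\{0\}$.

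It follows that, for every $y\ne0$, the vectors $\Delta_{s_k}\cdots\Delta_{s_1}y$ with $0\le k<d$ span $\mathbb R^d$. By compactness, for all unit vectors $\ell$ and $y$, one of these products satisfies
$$|\ell^\top\Delta_{s_k}\cdots\Delta_{s_1}y|\ge1/C.$$
Use the combinations of Step 2 in the first $k$ rounds, and a single matrix $Q_j(w)=I+o(1)$ in each remaining round. Expanding multilinearly gives
$$\max_{\mathbf w}|\ell^\top Q_d(w_d)\cdots Q_1(w_1)y|\ge m^{-d}/C.$$

The initial move and pause contribute a common matrix $I+o(1)$, and the additive terms between times $m$ and $m'$ are $o(1)$. Put $X=\|x_m-x_*\|\ge m^{d+2}$, and let $y^{\mathbf w}$ be the error at time $m'$ after continuation $\mathbf w$. For large $m$ we conclude that
$$\|y^{\mathbf w}\|\le2X\ \text{ for all }\mathbf w,\qquad \max_{\mathbf w}|\ell^\top y^{\mathbf w}|\ge2m^{-d-1}X\ \text{ for all unit }\ell.\tag{12}$$

**Step 4: a common future.** Extend all the continuations by the same random trajectory from state $o$ at time $m'$. With probability $1-o(1)$, the event $\mathcal R_{m'}$ holds for all of them. Fix one continuation as a reference and omit its superscript.

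The traces differ by $O(\varrho)$ at time $m'$. By Assumption 4,
$$\|M_t^{\mathbf w}-M_t\|\le C\varrho\prod_{i=m'}^{t-1}c_i.$$
The matrices $V_t=U_{t,m'}^{-1}U^{\mathbf w}_{t,m'}$ satisfy $V_{m'}=I$ and
$$V_{t+1}=\big(I+\alpha_tU_{t+1,m'}^{-1}(M_t^{\mathbf w}-M_t)U_{t,m'}\big)V_t.$$
Lemma 6 bounds $\|U_{t+1,m'}^{-1}\|\,\|U_{t,m'}\|$ by $C(t/m')^{C_1}$ for a constant $C_1$. Also,
$$\mathbb E\sum_{t\ge m'}(t/m')^{C_1}\prod_{i=m'}^{t-1}c_i=\sum_{t\ge m'}(t/m')^{C_1}\eta^{t-m'}\le C.$$
By Markov's inequality, with probability at least $1/2$ all the events $\mathcal R_{m'}$ hold and
$$U^{\mathbf w}_{n,m'}=U_{n,m'}(I+O(\varrho))\quad\text{for all }\mathbf w.$$

On this event, let $\ell$ be a top right singular vector of $U_{n,m'}$, so that $\|U_{n,m'}y\|\ge\|U_{n,m'}\|\,|\ell^\top y|$ for every $y$. By (12) and Lemma 6, some $\mathbf w$ satisfies
$$\|x_n^{\mathbf w}-x_*\|\ge\|U_{n,m'}\|\,m^{-d-1}X-1\ge\frac{X}{Cm^{d+1}n^{B_1\omega_-+\xi}}-1.$$
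There are boundedly many continuations, so one fixed $\mathbf w$ satisfies this inequality with probability at least $1/C$. Multiplying by the probability of that continuation proves the lemma. ∎
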